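\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[margin=1.1in]{geometry}

\newcommand{\minp}{(\min,+)}
\newcommand{\maxp}{(\max,+)}
\newcommand{\R}{\mathbf{R}}
\newcommand{\om}{\otimes}
\newcommand{\V}{\mathcal{V}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\norm}[1]{\|#1\|_\infty}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{Optimal error bounds for $\minp$ approximate dynamic programming with adaptively chosen test functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Markov Decision Processes (MDPs) model sequential decisions under uncertainty, and solving one amounts to finding its optimal state-action value function $Q^*$. When there are too many states, one settles for an approximation from a small family, such as the $\minp$ span of $k$ basis functions. Chandrashekar and Bhatnagar showed that a variational $Q$ iteration in this span converges, with $L_\infty$ error at most $(2\epsilon+\beta)/(1-\alpha)$. Here $\alpha$ is the discount factor, $\epsilon$ is the distance from $Q^*$ to the span, and $\beta$ is an error caused by the test functions. The term $\beta$ vanishes if every state-action pair is tested, but in general it is not controlled by $\epsilon$. In this paper, we remove $\beta$ by choosing the test functions adaptively. For every MDP, every basis with $k\geq3$ and every $m\geq k2^{k-1}$, we find $m$ test functions for which the same iteration has error
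\[
O\Big(\frac{\epsilon}{1-\alpha}+\frac{\epsilon}{(1-\alpha)^2\,m^{1/(k-2)}}\Big),
\]
with an absolute implied constant. The MDP is examined at only $m$ state-action pairs, however many states and actions it has. We also show that this bound is optimal up to an absolute constant among all schemes with the same budget, and that the exponential threshold on $m$ cannot be avoided.
\end{abstract}

\section{Introduction}
Markov Decision Processes (MDPs) are the standard model for sequential decision making. In a discounted MDP with $n$ states and $d$ actions, the optimal state-action value function $Q^*\in\R^{nd}$ is the fixed point of the $Q$-Bellman operator $H$, and it determines an optimal policy. One application of $H$ requires the reward and the transition law at all $nd$ state-action pairs. Approximate Dynamic Programming (ADP) for large problems thus has two tasks: to represent $Q^*$ by few weights, and to find these weights while evaluating $H$ at few places.

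Chandrashekar and Bhatnagar \cite{CB} represent $Q^*$ by a $\minp$ linear combination $\Phi\om r=\min_j(\phi_j+r(j))$ of $k$ basis functions. Their Approximate $Q$ Iteration (AQI) alternates $H$ with an exact projection onto the span. Their Variational Approximate $Q$ Iteration (VAQI) uses an approximate projection, which sees its argument only through $m$ test functions. Their main result is that VAQI converges to a solution of a projected Bellman equation (PBE), and that\footnote{This is the bound established in the proof of the last theorem of \cite{CB}. The statement there is printed with the factor $2/(1+\alpha)$.}
\begin{align}\label{old}
\norm{Q^*-\Phi\om r^*}\leq\tau(2\epsilon+\beta),\qquad \tau=\frac1{1-\alpha},\quad \epsilon=\inf_r\norm{Q^*-\Phi\om r}.
\end{align}
Here $\beta$ is the error that the approximate projection makes on a best approximation of $Q^*$. For AQI we have $\beta=0$, but AQI uses the whole MDP. With fewer test functions, \eqref{old} does not even guarantee that $Q^*$ is found when it lies in the span.

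Other analyses of such schemes contain a similar term. The variational formulation comes from the $\maxp$ finite element method for deterministic control \cite{AGL}, whose error is bounded by one projection error for the basis and a second for the test functions. Bach \cite{Bach} proves a bound of the same form for deterministic discounted MDPs. In both works, the second error is made small by assuming regularity and covering the state space. Test functions are selected greedily in \cite{Bach}, without a guarantee, and are added near optimal trajectories of deterministic problems in \cite{AGLiu}. Liu and Kolarijani \cite{LK} prove convergence of a variational $\maxp$ fitted $Q$ iteration and leave its error analysis open. For conventional linear bases, few Bellman constraints suffice if the features of a few states cover those of all the others \cite{LBS,SS}, while in general exponentially many queries are needed \cite{WAS}. We know of no earlier bound for arbitrary $\minp$ bases that is proportional to $\epsilon$ and uses a number of test functions independent of $n$ and $d$.

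We prove such a bound and show that it is optimal. Our test functions are evaluations at single state-action pairs, and our algorithms do not need to know $\epsilon$. The results are as follows.
\begin{enumerate}
\item At most $k2^{k-1}$ adaptively chosen test functions ensure $\beta\leq4\tau\epsilon$. In particular, they recover $Q^*$ exactly when it lies in the span (Theorem~\ref{first}). No fixed choice of fewer than $n$ test functions can guarantee this, even for $k=3$ (Example~\ref{fixed}).
\item For $k\geq3$ and any power of two $L$, at most $k2^k(4L)^{k-2}\lceil\log_2(2+L/\tau)\rceil$ test functions give
\[
\norm{Q^*-\Phi\om r^*}\leq 2\tau\epsilon+4\tau^2\epsilon/L
\]
(Theorem~\ref{main}). Thus the guarantee of AQI can be approached as closely as desired with a number of test functions that does not depend on the size of the MDP. The result extends to MDPs given by a simulator.
\item For $m\geq k2^{k-1}$, the best ratio of error to $\epsilon$ that any randomized scheme can guarantee with $m$ queries is $\Theta(\tau+\tau^2m^{-1/(k-2)})$, with absolute constants. For $m<(2^{k-1}-1)/3$ no finite ratio is possible. The coefficient $2$ of $\tau\epsilon$ above cannot be lowered (Section~\ref{lower}).
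\end{enumerate}
The resource that we count is access to the MDP. Our algorithms also maximize explicit functions of the known features over all state-action pairs, so we make no claim that their running time is sublinear in $n$. The paper is theoretical and reports no experiments.

\section{Markov Decision Processes}
Let $S=\{1,\ldots,n\}$ be the states, $A=\{1,\ldots,d\}$ the actions, $Z=S\times A$, and $\alpha\in(0,1)$ the discount factor. Action $a$ in state $s$ earns $g_a(s)\in\R$ and leads to $s'$ with probability $p_a(s,s')$. The $Q$-Bellman operator is
\begin{align}
(HQ)(s,a)=g_a(s)+\alpha\sum_{s'}p_a(s,s')\max_{a'}Q(s',a'),\qquad Q\in\R^Z.
\end{align}
We call $(g_a(s),p_a(s,\cdot))$ the \emph{row} of the MDP at $z=(s,a)$. It determines $(HQ)(z)$ for every $Q$. Inequalities between vectors, minima of vectors and the addition of scalars are all entrywise. We write $\max u$ for the largest entry of $u$, and $[k]=\{1,\ldots,k\}$. The value function of a policy $u$ is $J_u$, and $J^*(s)=\max_aQ^*(s,a)$. We use two standard facts.

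\begin{lemma}[see \cite{Bert}]\label{H}
If $Q_1\leq Q_2$ then $HQ_1\leq HQ_2$, and $H(Q+b)=HQ+\alpha b$ for $b\in\R$. Any map with these two properties is an $L_\infty$ contraction with factor $\alpha$. The unique fixed point of $H$ is $Q^*$.
\end{lemma}

\begin{lemma}[\cite{SY}]\label{greedy}
If $\tilde u(s)\in\arg\max_aQ(s,a)$ for all $s$, then $\norm{J^*-J_{\tilde u}}\leq2\tau\norm{Q^*-Q}$.
\end{lemma}

\section{$\minp$ linear functions and the variational PBE}
Let $\Phi$ have columns $\phi_1,\ldots,\phi_k\in\R^Z$, and let $\V=\{\Phi\om r\mid r\in\R^k\}$. Entries equal to $+\infty$ are treated in Remark~\ref{infinite}. Given a matrix $W$ of test functions $w_i\in(\R\cup\{+\infty\})^Z$, each with a finite entry, VAQI is the iteration
\begin{align}\label{vaqi}
\Phi\om r_{t+1}=\Pi^W_MH(\Phi\om r_t),\qquad \Pi_M^Wu=\min\{v\in\V\mid w_i^\top v\geq w_i^\top u\text{ for all }i\},
\end{align}
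where $w^\top u=\min_z(w(z)+u(z))$. The lemmas in this section adapt known facts about these projections \cite{AGL,CB,CB2}. We include their short proofs.

\subsection{Point test functions}
The \emph{point test function} at $z$ is $0$ at $z$ and $+\infty$ elsewhere, so that $w^\top u=u(z)$. For nonempty $X\subseteq Z$ and $I\subseteq[k]$, define
\begin{align}
c^X_j(u)=\max_{z\in X}\big(u(z)-\phi_j(z)\big),\qquad \Pi^X_Iu=\min_{j\in I}\big(\phi_j+c_j^X(u)\big).
\end{align}
Write $c_j=c_j^Z$ and $\Pi^X=\Pi^X_{[k]}$. We have $\Phi\om r\geq u$ on $X$ if and only if $r(j)\geq c_j^X(u)$ for all $j$. Hence $\Pi^X$ is the operator $\Pi_M^W$ for the point test functions at $X$, and $\Pi^Z$ is the exact projection $\Pi_M$ used by AQI. The operator $\Pi^X_I$ is the same projection for the smaller basis $\{\phi_j\mid j\in I\}$. Exchanging two maxima gives
\begin{align}\label{swap}
\max(u-\Phi\om r)=\max_{j\in[k]}\big(c_j(u)-r(j)\big).
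\end{align}

\begin{lemma}\label{fp}
The map $\Pi^X_IH$ is a contraction with factor $\alpha$. Its fixed point $Q^X_I$ depends on the MDP only through the rows at $X$. The limit $Q^X=Q^X_{[k]}$ of VAQI satisfies $Q^X\leq Q^{X'}$ whenever $X\subseteq X'$.
\end{lemma}
\begin{proof}
The map $\Pi_I^X$ is monotone, commutes with the addition of scalars, and uses only the entries in $X$. With Lemma~\ref{H}, this gives the first two claims. Since $\Pi^{X'}HQ^X\geq\Pi^XHQ^X=Q^X$, the iterates of $\Pi^{X'}H$ started at $Q^X$ increase to $Q^{X'}$.
\end{proof}

Our analysis compares everything with the projection of $Q^*$, which the algorithms do not know.

\begin{definition}
Let $\rho_j=c_j(Q^*)$ and $f=\Phi\om\rho=\Pi_MQ^*$. The \emph{slack} of column $j$ at $z$ is
\[
\sigma_j(z)=\phi_j(z)+\rho_j-f(z)\geq0.
\]
We call $z$ a \emph{contact point} of $j$ if $\sigma_j(z)=0$. Let $\beta_I(X)=\max_{j\in I}\min_{z\in X}\sigma_j(z)$ and $\beta(X)=\beta_{[k]}(X)$.
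\end{definition}

\begin{lemma}\label{contact}
We have $Q^*\leq f\leq Q^*+2\epsilon$ and $c_j(f)=\rho_j$ for all $j$. Every column has a contact point, and every $z\in Z$ is a contact point of some column.
\end{lemma}
\begin{proof}
The vector $f$ is the least element of $\V$ above $Q^*$. If $v\in\V$ and $b=\norm{v-Q^*}$, then $v+b\in\V$ lies above $Q^*$, so $f\leq v+b\leq Q^*+2b$. Now take the infimum over $v$. Next, $Q^*\leq f\leq\phi_j+\rho_j$ gives $c_j(f)=\rho_j$, so any maximizer of $f-\phi_j$ is a contact point of $j$. The last claim holds because $f(z)=\min_j(\phi_j(z)+\rho_j)$.
\end{proof}

Thus $f-\epsilon$ is a best approximation of $Q^*$ in $\V$. Since $\Pi^Xf\leq f$, equation \eqref{swap} gives $\norm{f-\Pi^Xf}=\beta(X)$. So $\beta(X)$ is exactly the term $\beta$ in \eqref{old} for this best approximation. We need the two sides of \eqref{old} separately.

\begin{lemma}\label{sides}
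For all nonempty $X$ and $I$,
\[
Q^X\leq Q^*+2\tau\epsilon,\qquad Q_I^X\geq f-\tau\big(2\epsilon+\beta_I(X)\big).
\]
\end{lemma}
\begin{proof}
Let $b=\max(Q^X-Q^*)$. Then $Q^X\leq\Pi_M(Q^*+\alpha b)=f+\alpha b$. Hence $b\leq2\epsilon+\alpha b$, which is the first claim.

Let $U=Q_I^X$ and $b'=\max(f-U)$. Then $U\geq Q^*-b'$, so $HU\geq Q^*-\alpha b'\geq f-2\epsilon-\alpha b'$. For $j\in I$ this gives $c_j^X(HU)\geq\rho_j-\beta_I(X)-2\epsilon-\alpha b'$. Add $\phi_j$ and minimize over $j\in I$ to get $U\geq f-\beta_I(X)-2\epsilon-\alpha b'$. Hence $b'\leq\beta_I(X)+2\epsilon+\alpha b'$.
\end{proof}

\subsection{Shortcoming of a fixed test matrix}
One contact point for each column would give $\beta=0$ with only $k$ test functions. However, the contact points depend on $Q^*$. The next example shows that no small test matrix serves all MDPs.

\begin{example}\label{fixed}
Take one action, let every state be absorbing, and let $\phi_1(s)=s$, $\phi_2(s)=-s$, $\phi_3(s)=0$. Let $W$ be any test matrix with $m<n$ columns, and let $s_i$ minimize $w_i$. Choose $s_0\notin\{s_1,\ldots,s_m\}$ and set $g(s)=-(1-\alpha)|s-s_0|$. Then $Q^*(s)=-|s-s_0|$, so $Q^*=\Phi\om(-s_0,s_0,0)$ and $\epsilon=0$.

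The vector $v=\min(Q^*,-1)$ is in $\V$. Since $w_i^\top Q^*\leq w_i(s_i)-1$, we have $w_i^\top v=w_i^\top Q^*$ for all $i$. Hence $\Pi_M^WHQ^*\leq v\leq Q^*$. By monotonicity, the iterates \eqref{vaqi} started at $Q^*$ decrease, and their limit is at most $v$. The error at $s_0$ is at least $1$, and scaling $\Phi$ and $g$ makes it arbitrarily large.
\end{example}

\section{Adaptive choice of test functions}
Suppose that we have contact points for the columns in a set $I$. We discard the other columns and solve the PBE in the smaller basis. The next lemma shows that the solution is either accurate or reveals a contact point of a discarded column. Its proof uses an observation from the proof of \cite[Lemma~17]{CB2}: when the weights are lowered, the column whose weight drops the most still attains the minimum wherever it did before. In \cite{CB2} this serves to characterize the solution of the exact PBE.

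\begin{lemma}\label{dichotomy}
Suppose that $\beta_I(X)=0$, and let $U=Q_I^X$. For each $i\notin I$, let $y_i$ maximize $U-\phi_i$ over $Z$. Then either $y_i$ is a contact point of $i$ for some $i\notin I$, or
\begin{align}\label{close}
f-2\tau\epsilon\leq U\leq f+2\alpha\tau\epsilon.
\end{align}
\end{lemma}
\begin{proof}
The left inequality in \eqref{close} holds by Lemma~\ref{sides}. Let $b=\max(U-f)$. By \eqref{swap}, $b=c_i(U)-\rho_i$ for some $i\in[k]$.

If $i\notin I$, then
\[
\phi_i(y_i)+\rho_i=U(y_i)-c_i(U)+\rho_i=U(y_i)-b\leq f(y_i),
\]
so $y_i$ is a contact point of $i$.

If $i\in I$, then $U\leq\phi_i+c_i^X(HU)$ because $U=\Pi_I^XHU$. Also $U\leq Q^*+2\epsilon+b$, and so $HU\leq Q^*+\alpha(2\epsilon+b)$. Therefore
\[
\rho_i+b=c_i(U)\leq c_i^X(HU)\leq\rho_i+\alpha(2\epsilon+b),
\]
which gives $b\leq2\alpha\tau\epsilon$.
\end{proof}

We cannot tell which columns already have contact points, so Algorithm~\ref{search} tries every subset. A wrong guess only adds test functions, and by Lemma~\ref{sides} this does no harm. Ties are broken by any fixed rule throughout.

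\begin{algorithm}[ht]
\caption{Search for contact points}\label{search}
\begin{algorithmic}[1]
\STATE Set $X=\{z_0\}$ for any $z_0\in Z$.
\FOR{each nonempty $I\subseteq[k]$, in order of nondecreasing size}
\STATE Compute $U_I=Q_I^X$.
\STATE For each $i\notin I$, add to $X$ a maximizer of $U_I-\phi_i$ over $Z$.
\ENDFOR
\RETURN $X_0=X$ and the list $(U_I)$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{first}
Algorithm~\ref{search} reads only rows in $X_0$, and $|X_0|\leq k2^{k-1}-k+1$. Moreover:
\begin{enumerate}
\item There is a set $I$ such that $\beta_I(X_0)=0$ and $U_I$ satisfies \eqref{close}. In particular, $\norm{Q^*-U_I}\leq2\tau\epsilon$.
\item $\beta(X_0)\leq2(1+\alpha)\tau\epsilon$. In particular, $Q^{X_0}=Q^*$ if $Q^*\in\V$.
\end{enumerate}
\end{theorem}
\begin{proof}
The loop adds at most $\sum_{I\neq\emptyset}(k-|I|)=k2^{k-1}-k$ points.

Call $I$ \emph{ready} if $\beta_I(X)=0$ at the moment when $U_I$ is computed. By Lemma~\ref{contact}, $z_0$ is a contact point of some column, so some singleton is ready. Let $I$ be a ready set of largest size. Suppose that the point $y_i$ added for $I$ and some $i\notin I$ is a contact point of $i$. Since $I\cup\{i\}$ is processed later and $X$ only grows, $I\cup\{i\}$ is then ready, a contradiction. So $U_I$ satisfies \eqref{close} by Lemma~\ref{dichotomy}. Lemma~\ref{contact} and $1+\alpha\tau=\tau$ now give $\norm{Q^*-U_I}\leq2\tau\epsilon$.

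The columns in $I$ have contact points in $X_0$. For $i\notin I$ we have $\phi_i(y_i)=U_I(y_i)-c_i(U_I)$, so by \eqref{close}
\[
\sigma_i(y_i)=\big(U_I(y_i)-f(y_i)\big)+\big(c_i(f)-c_i(U_I)\big)\leq2\alpha\tau\epsilon+2\tau\epsilon.
\]
This bounds $\beta(X_0)$. If $\epsilon=0$, then $Q^{X_0}=Q^*$ by Lemma~\ref{sides}.
\end{proof}

In Example~\ref{fixed} with $z_0=1$, the three singletons produce $X=\{1,n\}$. The set $I=\{1,2\}$ then gives $U_I=Q^*$, and the maximizer of $U_I-\phi_3$ is the missing state $s_0$.

For $k\leq2$ no search is needed. If $k=1$, every point is a contact point. If $k=2$, a maximizer of $\phi_2-\phi_1$ and a maximizer of $\phi_1-\phi_2$ minimize $\sigma_1$ and $\sigma_2$ respectively, and so give $\beta=0$. From now on $k\geq3$.

\section{Refinement of the test functions and error analysis}
By Theorem~\ref{first}, one member of the list has error at most $2\tau\epsilon$, but we do not know which. For $Q^{X_0}$ itself we only obtain $2\tau\epsilon+4\tau^2\epsilon$. We reduce the second term by adding test functions that are nearly contact points for every element of $\V$ close to a member of the list. To do so we put a grid on all but one of the relevant coordinates and maximize the remaining one, as in the construction of approximate Pareto sets by Papadimitriou and Yannakakis \cite{PY}.

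\begin{definition}\label{netdef}
Let $U\in\R^Z$, $j\in[k]$ and $\eta>0$, and let $h\geq1$ be an integer. Fix an index $j'\neq j$, and put
\[
\Delta_i(z)=\big(\phi_i(z)+c_i(U)\big)-\big(\phi_j(z)+c_j(U)\big).
\]
For each integer vector $(q_i)_{i\notin\{j,j'\}}$ with $-h\leq q_i\leq h-1$, select a maximizer of $\Delta_{j'}$ over
\begin{align}\label{cell}
\{z\in Z\mid\Delta_i(z)\geq\eta q_i\text{ for all }i\notin\{j,j'\}\},
\end{align}
if this set is nonempty. Let $\N(U,j,\eta,h)$ be the set of selected points.
\end{definition}

This set has at most $(2h)^{k-2}$ elements and is determined by $\Phi$ and $U$.

\begin{lemma}\label{net}
If $h\eta\geq2\norm{U-f}$, then $\N(U,j,\eta,h)$ contains a point $z$ with $\sigma_j(z)\leq\eta$.
\end{lemma}
\begin{proof}
Let $e_i=c_i(U)-\rho_i=c_i(U)-c_i(f)$. Then $|e_i|\leq\norm{U-f}$, so $|e_i-e_j|\leq h\eta$. For every $z$,
\begin{align}\label{slack}
\sigma_j(z)=\max_i\big(\phi_j(z)+\rho_j-\phi_i(z)-\rho_i\big)=\max_i\big(e_i-e_j-\Delta_i(z)\big).
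\end{align}
For $i\notin\{j,j'\}$, choose $q_i\in\{-h,\ldots,h-1\}$ with $\eta q_i\leq e_i-e_j\leq\eta(q_i+1)$. Let $z^*$ be a contact point of $j$. By \eqref{slack}, $\Delta_i(z^*)\geq e_i-e_j$ for all $i$, so $z^*$ belongs to \eqref{cell}. The point $z$ selected for this $q$ therefore satisfies
\[
\Delta_{j'}(z)\geq\Delta_{j'}(z^*)\geq e_{j'}-e_j,\qquad \Delta_i(z)\geq e_i-e_j-\eta\quad\text{for }i\notin\{j,j'\}.
\]
The term $i=j$ in \eqref{slack} is zero, so $\sigma_j(z)\leq\eta$.
\end{proof}

The appropriate mesh $\eta$ is proportional to the unknown $\epsilon$. Algorithm~\ref{refine} infers a few candidate meshes from the gap between $U_I$ and the current solution of the PBE. Each round halves the bound on the excess error.

\begin{algorithm}[ht]
\caption{VAQI with adaptive test functions (input: $L\in\{1,2,4,\ldots\}$)}\label{refine}
\begin{algorithmic}[1]
\STATE Run Algorithm~\ref{search} to obtain $X_0$ and $(U_I)$.
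\FOR{$t=1,\ldots,\log_2L$}
\STATE Set $X_t=X_{t-1}$, and compute $D_I=\max(U_I-Q^{X_{t-1}})$ for each nonempty $I$.
\FOR{each $I$ with $D_I>0$, each $j\notin I$, and $\ell=1,\ldots,\lceil\log_2(2+2^t/\tau)\rceil$}
\STATE Add $\N(U_I,\,j,\,2^{-\ell}D_I/\tau,\,2^{t+1})$ to $X_t$.
\ENDFOR
\ENDFOR
\RETURN $X=X_{\log_2L}$ and $\Phi\om r^*=Q^X$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{main}
For every MDP and every $\Phi$ with $k\geq3$ columns, Algorithm~\ref{refine} reads only rows in $X$, and
\begin{align}\label{count}
|X|\leq k2^k(4L)^{k-2}\big\lceil\log_2\big(2+(1-\alpha)L\big)\big\rceil.
\end{align}
For $L=1$ we have $|X|\leq k2^{k-1}$. The iteration \eqref{vaqi} with the point test functions at $X$ converges to $\Phi\om r^*$, and
\begin{align}\label{new}
\norm{Q^*-\Phi\om r^*}\leq\frac{2\epsilon}{1-\alpha}+\frac{4\epsilon}{L(1-\alpha)^2}.
\end{align}
\end{theorem}
\begin{proof}
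Convergence and the claim about rows follow from Lemma~\ref{fp}. The count for $L=1$ is in Theorem~\ref{first}. There are fewer than $k2^{k-1}$ pairs $(I,j)$, and $|X_0|\leq k2^{k-1}$. Hence
\[
|X|\leq k2^{k-1}\lceil\log_2(2+L/\tau)\rceil\sum_{t=0}^{\log_2L}(2^{t+2})^{k-2}.
\]
Since $k\geq3$, the sum is at most $2(4L)^{k-2}$. This proves \eqref{count}.

Let $\eta_t=4\tau\epsilon/2^t$. We show by induction that
\begin{align}\label{invariant}
Q^{X_t}\geq f-2\tau\epsilon-\tau\eta_t.
\end{align}
For $t=0$ this follows from Lemma~\ref{sides}, because $\beta(X_0)\leq\eta_0$. Let $t\geq1$, let $I$ be the set in part~1 of Theorem~\ref{first}, and let $D$ be the value of $D_I$ in round $t$.

If $D\leq\tau\eta_t$, then Lemma~\ref{fp} and \eqref{close} give
\[
Q^{X_t}\geq Q^{X_{t-1}}\geq U_I-D\geq f-2\tau\epsilon-\tau\eta_t.
\]

Suppose instead that $D>\tau\eta_t$. By \eqref{close} and the induction hypothesis, $D\leq4\tau\epsilon+\tau\eta_{t-1}$. Thus
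\[
\eta_t<D/\tau\leq4\epsilon+2\eta_t=(2+2^t/\tau)\eta_t.
\]
So one of the meshes $\eta=2^{-\ell}D/\tau$ used in round $t$ satisfies $\eta_t/2<\eta\leq\eta_t$. For this mesh,
\[
2^{t+1}\eta>2^t\eta_t=4\tau\epsilon\geq2\norm{U_I-f}.
\]
By Lemma~\ref{net}, for each $j\notin I$ there is $z\in X_t$ with $\sigma_j(z)\leq\eta_t$. The columns in $I$ have contact points in $X_0$. Hence $\beta(X_t)\leq\eta_t$, and Lemma~\ref{sides} gives \eqref{invariant}.

Taking $2^t=L$ and using $f\geq Q^*$, we get $Q^X\geq Q^*-2\tau\epsilon-4\tau^2\epsilon/L$. Lemma~\ref{sides} gives $Q^X\leq Q^*+2\tau\epsilon$, and \eqref{new} follows.
\end{proof}

\begin{corollary}\label{theta}
For $0<\theta\leq1$, at most $k2^k(32\tau/\theta)^{k-2}\lceil\log_2(2+8/\theta)\rceil$ test functions give
\[
\norm{Q^*-\Phi\om r^*}\leq(2+\theta)\tau\epsilon.
\]
The greedy policy $\tilde u$ then satisfies $\norm{J^*-J_{\tilde u}}\leq2(2+\theta)\tau^2\epsilon$.
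\end{corollary}
\begin{proof}
Take the power of two $L$ in $[4\tau/\theta,8\tau/\theta)$, and apply Theorem~\ref{main} and Lemma~\ref{greedy}.
\end{proof}

The transition probabilities need not be known.

\begin{corollary}
Let the rewards lie in $[0,1]$, let $m$ be the right side of \eqref{count}, and let $R=2\tau+4\tau^2/L$. Run Algorithm~\ref{refine}, replacing each transition law, when it is first needed, by the empirical law of $N$ fresh samples. This uses at most $mN$ samples, and with probability at least $1-\delta$,
\[
\norm{Q^*-\Phi\om r^*}\leq R\epsilon+(R+1)\tau^2\sqrt{\frac{\ln(2m/\delta)}{2N}}.
\]
\end{corollary}
\begin{proof}
Consider the MDP that has the empirical rows at the pairs that were sampled and the true rows elsewhere. Let $\hat H$ be its Bellman operator and $\hat Q^*$ its fixed point. The run coincides with an exact run on this MDP, so at most $m$ pairs are sampled.

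The function $J^*$ is fixed and takes values in $[0,\tau]$. Apply Hoeffding's inequality to its empirical mean at each new pair, conditionally on the earlier samples, and take a union bound. With probability at least $1-\delta$ we get $\norm{\hat HQ^*-Q^*}\leq\zeta$, where $\zeta=\tau\sqrt{\ln(2m/\delta)/(2N)}$. By contraction, $\norm{\hat Q^*-Q^*}\leq\tau\zeta$, so $\hat Q^*$ is within $\epsilon+\tau\zeta$ of $\V$. Theorem~\ref{main} now bounds the error by $R(\epsilon+\tau\zeta)+\tau\zeta$.
\end{proof}

\begin{remark}
Theorems~\ref{first} and~\ref{main} use only the two properties of $H$ in Lemma~\ref{H}. They therefore hold for the Bellman operator on state values and for the Shapley operator of a discounted game. Applied to $Q\mapsto-H(-Q)$, they also cover $\maxp$ bases.
\end{remark}

\begin{remark}\label{infinite}
Suppose that $\Phi$ has entries equal to $+\infty$, with a finite entry in every row and column. Let $F$ and $G$ bound the finite entries and the rewards in absolute value, and put $B=\tau(G+2F)$. Replace $+\infty$ by $2B+3F$, and start Algorithm~\ref{search} from at most $k$ points that include a finite entry of each column. Then $|X_0|\leq k2^{k-1}$ still holds. If $X$ contains these points and $\norm u\leq B$, the replaced entries affect neither $c_j^X(u)$ nor $\Pi^Xu$, and $\norm{\Pi^Xu}\leq\norm u+2F$. So $\Pi^XH$ preserves the ball of radius $B$, and $Q^X$, $f$ and $\epsilon=\frac12\norm{f-Q^*}$ are unchanged. Theorem~\ref{main} thus applies to the original basis.
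\end{remark}

\section{Lower bounds on the number of test functions}\label{lower}
We now show that Theorem~\ref{main} cannot be substantially improved, even by randomized schemes that use general test functions and may return a vector outside $\V$.

\begin{definition}
A \emph{scheme} is a randomized algorithm that knows $S$, $A$, $\alpha$ and $\Phi$, makes adaptive queries, and returns $\tilde Q\in\R^Z$. A query asks either for one row of the MDP, or for one number $w^\top HQ$ with $w$ and $Q$ of the scheme's choice. The scheme has \emph{ratio} $R$ if, for every MDP on $S$ and $A$ with discount factor $\alpha$, we have $\norm{Q^*-\tilde Q}\leq R\epsilon$ with probability at least $2/3$. Let $R^*(k,\alpha,m)$ be the infimum of those $R$ for which every $S$, $A$ and $\Phi$ with $k$ columns admit a scheme with ratio $R$ and at most $m$ queries.
\end{definition}

We use the familiar argument of hiding a reward (see, e.g., \cite{WAS}). The work lies in hiding it while keeping $Q^*$ close to $\V$.

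\begin{lemma}\label{hide}
Give each $z\in Z$ a label from a finite set $\Lambda$. Let $\M_0$ be an MDP with $Q_0^*\in\V$. For $\lambda\in\Lambda$, let $\M_\lambda$ be obtained from $\M_0$ by increasing the rewards at the pairs labelled $\lambda$. Let $Q^*_\lambda$ be its optimal value function and $\epsilon_\lambda$ the distance from $Q^*_\lambda$ to $\V$. If a scheme with ratio $R$ makes at most $m<|\Lambda|/3$ queries, then $\norm{Q_\lambda^*-Q_0^*}\leq R\epsilon_\lambda$ for some $\lambda$.
\end{lemma}
\begin{proof}
Run the scheme on $\M_0$. Charge a row query to the label of that row. Charge a query $w^\top HQ$ to the label of one pair attaining the minimum. A query that is not charged to $\lambda$ has the same answer in $\M_\lambda$, because only the entries of $HQ$ labelled $\lambda$ change, and they increase.

Some label $\lambda$ is charged with probability at most $m/|\Lambda|<1/3$. Since $Q_0^*\in\V$, the scheme returns exactly $Q^*_0$ on $\M_0$ with probability at least $2/3$. Using the same random choices on $\M_\lambda$, it therefore returns $Q_0^*$ with probability greater than $1/3$. This event intersects the event that the scheme succeeds on $\M_\lambda$.
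\end{proof}

\begin{theorem}\label{threshold}
If $m<(2^{k-1}-1)/3$, then $R^*(k,\alpha,m)=\infty$.
\end{theorem}
\begin{proof}
Let $S=\Lambda$ be the set of nonempty subsets of $[k-1]$, and let $A=[k-1]$. Action $a$ in state $x$ leads to $y=x\cup\{a\}$, and $y$ is the label of $(x,a)$. At a pair with label $y$ the features are
\[
\phi_i=\alpha^{-k}\,\mathbf 1[i\notin y]\quad(i<k),\qquad \phi_k=\alpha^{-|y|}.
\]
All rewards in $\M_0$ are zero, so $Q_0^*=0=\Phi\om0$. In $\M_\lambda$, the pairs labelled $\lambda$ earn $(1-\alpha)\alpha^{-|\lambda|}$.

At a pair with label $y$ we have $Q^*_\lambda=\alpha^{-|y|}\mathbf 1[y\subseteq\lambda]$. Indeed, if $y\not\subseteq\lambda$, no reward can be reached. Otherwise it is optimal to add the missing $|\lambda|-|y|$ elements and then stay at $\lambda$.

Take $r(i)=\alpha^{-k}\mathbf 1[i\in\lambda]$ for $i<k$, and $r(k)=0$. For $i<k$, the term $\phi_i+r(i)$ is zero if $i\in y\setminus\lambda$ and is at least $\alpha^{-k}$ otherwise. Hence $\Phi\om r=Q_\lambda^*$. So $\epsilon_\lambda=0$ and $Q^*_\lambda\neq Q_0^*$ for every $\lambda$, and Lemma~\ref{hide} excludes every finite ratio.
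\end{proof}

\begin{theorem}\label{rate}
For all $k\geq3$, $\alpha\in(0,1)$ and $m\geq1$,
\[
R^*(k,\alpha,m)\geq\frac2{1-\alpha}+\frac{\alpha}{3(1-\alpha)^2\,m^{1/(k-2)}}.
\]
\end{theorem}
\begin{proof}
Let $\mu=m^{1/(k-2)}$ and $K=\lfloor6\mu\rfloor$. Let $\Lambda$ consist of the vectors in $\{0,\ldots,K\}^{k-1}$ whose coordinate sum equals one most frequent value. There are at most $(k-1)(K+1)$ possible sums, so
\[
|\Lambda|\geq\frac{(K+1)^{k-2}}{k-1}>\frac{6^{k-2}m}{k-1}\geq3m.
\]
For $x,y\in\Lambda$ put $\dist(x,y)=\max_i(y_i-x_i)$. This function satisfies the triangle inequality and vanishes for $x=y$. Since the coordinate sums agree, $1\leq\dist(x,y)\leq K$ for $x\neq y$. Define
\[
\xi=\frac{(1-\alpha)(K-1)}{\alpha},\qquad D=\tau(1+\xi),\qquad
\gamma(x,y)=\begin{cases}(\dist(x,y)-1)/\alpha&x\neq y,\\0&x=y.\end{cases}
\]

Let $S=A=\Lambda$. Action $y$ in state $x$ leads to state $y$, and $y$ is the label of $(x,y)$. The features are
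\[
\phi_i(x,y)=y_i-\gamma(x,y)\quad(i<k),\qquad\phi_k(x,y)=-\gamma(x,y).
\]
In $\M_0$ the reward at $(x,y)$ is $-\gamma(x,y)$. Staying in place is free and no reward is positive, so $Q_0^*=-\gamma=\Phi\om0$. In $\M_\lambda$, the rewards at pairs labelled $\lambda$ are increased by $1+\xi$.

We claim that $Q_\lambda^*(x,y)=q(y)-\gamma(x,y)$, where
\[
q(\lambda)=D,\qquad q(y)=D-\xi-\dist(y,\lambda)\quad(y\neq\lambda).
\]
For a function of this form, the Bellman equation reads
\begin{align}\label{qeq}
q(y)=(1+\xi)\mathbf 1[y=\lambda]+\max_{y'}\,\alpha\big(q(y')-\gamma(y,y')\big).
\end{align}
Note that $\alpha D=D-1-\xi$. Also $D-\xi=\tau+K-1\geq K$, so $0\leq q\leq D$. For $y=\lambda$, the maximum in \eqref{qeq} is $\alpha D$ and the equation holds. For $y\neq\lambda$ there are three cases.
\begin{enumerate}
\item The choice $y'=\lambda$ gives $\alpha D-\dist(y,\lambda)+1=q(y)$.
\item The choice $y'=y$ gives $\alpha q(y)\leq q(y)$.
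\item For any other $y'$,
\[
q(y)-\alpha\big(q(y')-\gamma(y,y')\big)=\alpha\dist(y',\lambda)+(1-\alpha)(K-1)-\big[\dist(y,\lambda)-\dist(y,y')\big].
\]
The bracket is at most $\dist(y',\lambda)$ and at most $K-1$, so the right side is nonnegative.
\end{enumerate}
This proves the claim, and it follows that $\norm{Q_\lambda^*-Q_0^*}=D$.

Take $r(i)=D-\xi/2-\lambda_i$ for $i<k$, and $r(k)=D-\xi/2$. Then
\[
(\Phi\om r)(x,y)=D-\xi/2-\dist(y,\lambda)-\gamma(x,y),
\]
which differs from $Q^*_\lambda$ by $\pm\xi/2$ at every pair. So $\epsilon_\lambda\leq\xi/2$. By Lemma~\ref{hide}, any scheme with at most $m$ queries has ratio at least
\[
\frac{2D}{\xi}=2\tau+\frac{2\alpha\tau^2}{K-1}\geq2\tau+\frac{\alpha\tau^2}{3\mu}.\qedhere
\]
\end{proof}

\begin{corollary}\label{optimal}
For all $k\geq3$, $\alpha\in(0,1)$ and $m\geq k2^{k-1}$,
\[
\tau+\frac{\tau^2}{3\,m^{1/(k-2)}}\ \leq\ R^*(k,\alpha,m)\ \leq\ 6\tau+\frac{1536\,\tau^2}{m^{1/(k-2)}}.
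\]
The upper bound is achieved by the deterministic Algorithm~\ref{refine}.
\end{corollary}
\begin{proof}
The lower bound follows from Theorem~\ref{rate} and $\alpha\tau^2=\tau^2-\tau$.

For the upper bound, let $\mu=m^{1/(k-2)}$ and $b=\min(2\tau,\mu/192)$. If $b<1$, take $L=1$, so that $|X|\leq k2^{k-1}\leq m$. Otherwise let $L$ be the largest power of two not exceeding $b$. The last factor in \eqref{count} is then at most $2$, and
\[
|X|\leq8k(8L)^{k-2}\leq(192L)^{k-2}\leq m.
\]
In both cases $L>b/2$. By \eqref{new}, the ratio is at most $2\tau+8\tau^2/b\leq6\tau+1536\tau^2/\mu$.
\end{proof}

Theorem~\ref{rate} also shows that the ratio $(2+\theta)\tau$ requires at least $(\alpha\tau/(3\theta))^{k-2}$ queries. Hence the constant $2$ and the exponent $k-2$ in Corollary~\ref{theta} are both best possible. Three finer questions remain open: the exact threshold for a finite ratio, which we locate within a factor of order $k$; whether the logarithm in Corollary~\ref{theta} is needed; and whether the rate improves when the number of actions is fixed, since the MDPs in Theorem~\ref{rate} have as many actions as states.

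\end{document}
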